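# Limits of Primal–Relaxed Dual Decomposition for Bilinear Programs: The Role of the Connected Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The **GOP** algorithm of Floudas and Visweswaran solves biconvex programs through primal subproblems in which $n$ complicating variables are fixed. In this paper, bounds are derived on the number of such subproblems that *any* method needs to reach $\epsilon$-global optimality. The problems considered are minimizations of a maximum of bounded bilinear functions over a box, with $m$ connected variables. The number of functions is unrestricted, and they are accessed only through the primal subproblems.

For $n=1$, a grid needs $O(\epsilon^{-1})$ subproblems, while a second order bound would need $O(\epsilon^{-1/2})$. The optimal exponent is shown to be $1/2$ for $m=1$, but larger than $0.509$ for $m=2$. It tends to $1$ as $m$ grows, and its distance from $1$ lies between $m^{-1/2}$ and $m^{-1/3}$, up to logarithmic factors. A randomized modification of **GOP** attains the optimal exponent for $n=1$ and every $m$. For every fixed $n$, the exponent tends to $n$, with the same bounds on the rate.

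**Keywords:** Global Optimization, Primal-Dual Decomposition, Bilinear Programming, Lower Bounds.

## 1 Introduction

Many nonconvex problems, including those of pooling, blending and process design, become linear programs once a few variables are fixed. Building on Geoffrion (1972), Floudas and Visweswaran (1990) exploited this structure in their **GOP** algorithm and proved finite $\epsilon$-convergence. They also singled out the *connected* variables, those that multiply the fixed ones, as the source of the computational effort. They gave no rate of convergence.

Earlier results on rates are mainly of three kinds:

(i) bounds of order $\epsilon^{-n}$ for general Lipschitz functions of $n$ variables (e.g. Nemirovski and Yudin, 1983);

(ii) bounds of order $\epsilon^{-n/2}$ when second order underestimators are available, as for quadratic programs with $n$ negative eigenvalues (Vavasis, 1992); and

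(iii) convergence orders of particular bounding schemes (e.g. Bompadre and Mitsos, 2012).

Kannan and Barton (2018) showed that common schemes which branch on a subset of the variables can be only first order convergent. Robertson *et al* (2025) related the order of decomposition schemes to the smoothness of the value function. These results leave room for a better scheme. Zhang and Sun (2022) proved nearly matching iteration bounds for nested decomposition, but in a setting that allows general Lipschitz costs. Boveroux *et al* (2026) proved **NP**-completeness for linear programs with one parameter in the constraint matrix, where the number of other variables grows.

In this paper, the dimension is fixed and the data are bilinear. It is shown that no method based on primal subproblems attains the second order rate uniformly in the number of constraints, even with one complicating and two connected variables. With more connected variables, the best possible saving in the exponent over a grid tends to zero polynomially.

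The examples are self-similar sets in a Heisenberg group (see Balogh and Tyson, 2005). The idea of compounding a gain from a helical perturbation is due to Antonelli and Young (2024), who constructed vertical curves of Hausdorff dimension greater than two. For large $m$, it is combined with the known low rank approximation of the triangular sign matrix (Alon *et al*, 2013). The algorithm is related to the random sampling of Clarkson (1995) and the centerpoint methods of Basu and Oertel (2017).

Section 2 states the problem and section 3 gives a motivating example. Section 4 reviews the duality theory, section 5 contains the new properties, and section 6 describes the algorithm. The main theorems are in section 7. The example with two connected variables is given in section 8 and interpreted in section 9. Longer proofs are in Appendices A and B.

## 2 Problem Statement

Let $X=[-1,1]^m$ and $Y=[0,1]^n$. The problem considered is

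$$F^*=\min_{x\in X,\ y\in Y}F(x,y),\qquad F(x,y)=\max_l\ g_l(x,y),\tag{1}$$

under the following conditions.

*Conditions (C)*

(a) The number of functions $g_l$ is finite, but otherwise arbitrary.

(b) Each $g_l$ is affine in $x$ for fixed $y$, and affine in $y$ for fixed $x$.

(c) $|g_l|\le 1$ on $X\times Y$.

Equivalently, a scalar $\gamma\in[-2,2]$ is minimized subject to $g_l(x,y)\le\gamma$. This form satisfies *Conditions (A)* of Floudas and Visweswaran (1990). Its primal problems are strictly feasible, their multipliers are uniformly bounded, and only the $m$ variables $x$ can be connected.

The **Primal Problem** at $y^k$ is the linear program $v(y^k)=\min_{x\in X}F(x,y^k)$. An *answer* to it consists of $v(y^k)$, a minimizer $x^k$, and at most $m+1$ of the functions $g_l$ with multipliers $\mu_l\geq 0$ such that

$$\sum_l\mu_l=1,\qquad \sum_l\mu_lg_l(x,y^k)\ge v(y^k)\quad\forall x\in X.\tag{2}$$

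A basic optimal dual solution provides an answer. An *instance* is a problem (1) together with one answer for each $y\in Y$.

**Definition:** A *primal method* is given $m$, $n$ and $\epsilon\in(0,1]$, and learns about the instance only through answers at points of its choice. It may use randomization and unlimited computation. On every run it must return a point with $F\le F^*+\epsilon$.

Let $Q_{m,n}(\epsilon)$ be the infimum, over primal methods, of the worst case expected number of primal problems. The quantity to be determined is

$$\alpha(m,n)=\limsup_{\epsilon\to0}\frac{\ln Q_{m,n}(\epsilon)}{\ln(1/\epsilon)}.$$

Below, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

## 3 Motivating Example

Let $m=n=1$ and $F=\max\{x(1+y)/2,\ -x/2\}$, so that $v\equiv0$. The Lagrange function from the primal problem at $y^k$ is

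$$L^k(x,y)=\frac{x\,(y-y^k)}{4+2y^k}.$$

The relaxed dual of **GOP** minimizes each $L^k$ over $x$ separately, which gives at most $-|y-y^k|/6$. Hence it needs at least $1/(12\epsilon)$ primal problems to raise the lower bound to $-\epsilon$.

However, the two Lagrange functions from $y=0$ and $y=1$ satisfy $\max\{xy/4,\ x(y-1)/6\}\ge0$ everywhere. When they share the same $x$, they prove optimality at once. This raises the question of how much can be gained in general by making the best use of the primal problems.

## 4 Duality Theory

Given an answer at $y^k$, let $B^k(x)=\nabla_y\sum_l\mu_lg_l(x,y)$. This is an affine map of $x$, and $\|B^k(x)\|_1\le2$ on $X$ by condition (c). Including the multipliers of the bounds on $x$, the Lagrange function is

$$L^k(x,y)=v(y^k)+(y-y^k)^TB^k(x).$$

From (2),

$$L^k(x,y)\le F(x,y)\quad\text{on }X\times Y.\tag{3}$$

It follows that $|v(y)-v(y')|\le2\|y-y'\|_\infty$, and that

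$$\max_k\min_{x\in X}L^k(x,y)\ \le\ \phi(y):=\min_{x\in X}\max_kL^k(x,y)\ \le\ v(y).\tag{4}$$

**Remark:** The left side of (4) is the **GOP** bound with all Lagrange functions retained. It is at least $v(y^k)-\epsilon$ whenever $\|y-y^k\|_\infty\le\epsilon/2$. Repeatedly solving the primal problem at its minimizer therefore closes the gap in $O(\epsilon^{-n})$ iterations.

The following definition describes Lagrange functions none of which can replace another.

**Definition:** Consider triples $(x_i,y_i,B_i)$, $i=1,\dots,N$, where $x_i\in X$, $y_i\in Y$, and $B_i:\mathbb R^m\to\mathbb R^n$ is affine with $\|B_i(x)\|_1\le2$ on $X$. They form a *$\delta$-separated system* if

$$(y_j-y_i)^TB_i(x_j)\le-\delta\qquad\forall i\ne j.\tag{5}$$

The largest such $N$ is denoted by $P_{m,n}(\delta)$. It is finite for $\delta>0$, since (5) forces $\|y_i-y_j\|_\infty\ge\delta/2$.

## 5 Mathematical Properties

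### 5.1 Lower bounds on the number of primal problems

**Property 1:** *Let $Z\subset X\times Y$ be finite and $\kappa\ge1$. Suppose that for each $s\in Y$ there is a function $g_s$ satisfying (b) and (c), with $g_s(\cdot,s)\equiv0$, and with $g_s\le-3\epsilon$ at all but at most $\kappa$ points of $Z$. Then*

$$Q_{m,n}(\epsilon)\ge\frac{|Z|/\kappa-1}{m+1}.$$

**Proof:** Choose a finite set $Y_0\subset Y$ within distance $\epsilon/2$ of every point of $Y$ in the maximum norm, and let $F=\max_{s\in Y_0}g_s$. Since $|g_s(x,y)|\le2\|y-s\|_\infty$, we have $F\ge-\epsilon$ everywhere. Fix any answers for this problem.

Consider a run that solves $T$ primal problems and returns $\hat z$. Keep the functions that appeared in its answers, and one function attaining $F(\hat z)$. Let $F'$ be the maximum of these at most $(m+1)T+1$ functions.

Each answer received is also valid for $F'$. Indeed, $F'(x^k,y^k)\le F(x^k,y^k)=v(y^k)$, while (2) gives $F'(\cdot,y^k)\ge v(y^k)$. Hence the same run occurs on an instance with objective $F'$, for which $F'(\hat z)\ge-\epsilon$.

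If $\kappa((m+1)T+1)<|Z|$, then $F'\le-3\epsilon$ at some point of $Z$. This contradicts the $\epsilon$-optimality of $\hat z$. □

**Property 2:** $\ Q_{m,1}(\epsilon)\ge\big(\tfrac12P_{m,1}(12\epsilon)-1\big)/(m+1)$.

**Proof:** Take a largest $\delta$-separated system for $\delta=12\epsilon$, with $y_1<\dots<y_N$. Put $y_0=-\infty$, $y_{N+1}=\infty$ and $B_0=B_{N+1}=0$. For $y_i\le s<y_{i+1}$, define

$$g_s(x,y)=\tfrac14(y-s)\big(B_i(x)+B_{i+1}(x)\big).$$

If $j<i$, then $B_i(x_j)\ge\delta/(y_i-y_j)$, $B_{i+1}(x_j)\ge0$ and $s-y_j\ge y_i-y_j$. Thus $g_s(x_j,y_j)\le-\delta/4$. The case $j>i+1$ is symmetric. Property 1 now applies with $Z=\{(x_j,y_j)\}$ and $\kappa=2$. □

**Definition:** A *$\theta$-staircase in dimension $m$* consists of points $\xi(t)\in[-1,1]^m$ and affine functions $b_s$ with $|b_s|\le1$ on $[-1,1]^m$, for $s,t\in[0,1]$, such that for some $\eta>0$,

$$(t-s)\,b_s(\xi(t))\ge\eta\,|t-s|^{1+\theta}\qquad\forall s,t.\tag{6}$$

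No continuity is required. A staircase remains one if $\theta$ is increased or unused coordinates are added.

**Illustration:** The choice $\xi(t)=t$, $b_s(x)=(x-s)/2$ is a $1$-staircase in dimension one.

**Property 3:** *If a $\theta$-staircase exists in dimension $m_0$ and $m\ge nm_0$, then $Q_{m,n}(\epsilon)=\Omega(\epsilon^{-n/(1+\theta)})$ as $\epsilon\to0$.*

**Proof:** Split $x$ into blocks $x^{(1)},\dots,x^{(n)}$ of size $m_0$ and an unused remainder. Define

$$g_s(x,y)=\frac1n\sum_{i=1}^n(s_i-y_i)\,b_{s_i}(x^{(i)}).\tag{7}$$

For $t\in Y$, let $z(t)$ be the point with $y=t$, $x^{(i)}=\xi(t_i)$ and zero remainder. By (6),

$$g_s(z(t))\le-\frac\eta n\|t-s\|_\infty^{1+\theta}.$$

Let $h=2(3n\epsilon/\eta)^{1/(1+\theta)}$ and $Z=\{z(t):t\in Y\cap h\mathbb Z^n\}$, so that $|Z|\ge h^{-n}$. For each $s$, at most one of these $t$ has $\|t-s\|_\infty<h/2$. Property 1 applies with $\kappa=1$. □

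**Illustration - Continued:** For $n=1$, the functions (7) are $-(x-s)(y-s)/2$, and the bound is of order $\epsilon^{-1/2}$. Any larger exponent requires $\theta<1$.

### 5.2 Construction of staircases

For triples $a=(p,u,w)$ and $a'=(p',u',w')$ in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, define

$$M(a,a')=w'-w+p^T(u'-u).$$

The next property produces a staircase from a finite configuration.

**Property 4:** *Let $a_i=(p_i,u_i,w_i)$, $i=0,\dots,K-1$, with $K\ge2$, satisfy $|p_i|,|u_i|\le R$ and*

$$1\le\operatorname{sign}(j-i)\,M(a_i,a_j)\le H\qquad\forall i\ne j.\tag{8}$$

*Let $r\in(0,1)$ satisfy*

$$\frac{4rR^2}{1-r}+(H+1)r^2<1.\tag{9}$$

*Then a $\theta$-staircase exists in dimension $d+1$, with $\theta=2\ln(1/r)/\ln K$.*

**Proof:** See Appendix A.

**Property 5:** *A $\theta$-staircase exists*

(i) *in dimension $2$, with $\theta=\ln400/\ln500<0.965$; and*

(ii) *in every dimension $m$, with $\theta=Cm^{-1/3}\ln(2m)$.*

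**Proof:** See section 8 for (i), and Appendix A for (ii).

### 5.3 The size of separated systems

**Property 6:** *There is an absolute constant $c>0$ such that, with*

$$\rho_m=\max\Big\{\frac1m,\ \frac{c}{\sqrt m\,\ln(2m)}\Big\}\le1,$$

*the following bounds hold for $0<\delta\le1$:*

$$P_{m,1}(\delta)\le C_m\,\delta^{-1/(1+\rho_m)},\qquad P_{m,n}(\delta)\le\lceil4/\delta\rceil^{n-1}P_{m,1}(\delta/2).$$

**Proof:** See Appendix A.

**Remark:** The term $1/m$ comes from a packing argument. The second term, which dominates for large $m$, comes from Hilbert's inequality and an entropy argument (Appendix B).

## 6 A Randomized Primal–Relaxed Dual Algorithm

Two changes are made to **GOP**. The Lagrange functions share the same $x$, and the next value of $y$ is drawn at random from the points not yet excluded.

**STEP 0 –** *Initialization:* Divide $Y$ into $\lceil2/\epsilon\rceil^n$ equal cubes. List the set $\Gamma$ of their centers in uniformly random order. Set $U=+\infty$.

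**STEP 1 –** *Relaxed dual problem:* Take the next $y$ in the list. Compute $\phi(y)$ in (4) from the stored Lagrange functions. If at least one is stored and $\phi(y)\ge U-\epsilon/2$, go to Step 3.

**STEP 2 –** *Primal problem:* Solve the primal problem at $y$. Store its solution and its Lagrange function, and set $U=\min\{U,v(y)\}$.

**STEP 3 –** *Termination:* If the list is exhausted, return the best stored solution. Otherwise go to Step 1.

**Remark:** Step 1 is a linear program over the stored functions only, but it is solved $|\Gamma|$ times. The algorithm economizes on primal problems, and no claim is made about its total running time.

## 7 Bounds on the Optimal Exponent

The following theorems concern primal methods for problem (1) under *Conditions (C)*.

**Theorem 1:** *(Lower bounds)* *For fixed $m$ and $n$, $Q_{m,n}(\epsilon)=\Omega(\epsilon^{-n/(1+\theta)})$ as $\epsilon\to0$ in each of the following cases:*

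(i) *$m\ge n$ and $\theta=1$;*

(ii) *$m\ge2n$ and $\theta=\ln400/\ln500$, which gives $\alpha(m,n)>0.509\,n$;*

(iii) *$m\ge n$ and $\theta=C(n/m)^{1/3}\ln(2m/n)$.*

**Proof:** Apply Property 3 to the Illustration, to Property 5(i), and to Property 5(ii) in dimension $\lfloor m/n\rfloor$, respectively. □

**Theorem 2:** *(Upper bound)* *The algorithm of section 6 always returns an $\epsilon$-global optimum. The number $T$ of primal problems it solves satisfies*

$$\mathbb E\,T\le6m\,\ln(10/\epsilon)\,(1+\ln|\Gamma|)\,P_{m,n}(\epsilon/4).\tag{10}$$

*Consequently, $\alpha(m,n)\le n-\rho_m/(1+\rho_m)$.*

**Proof:** At termination, (4) shows that $v(y)\ge U-\epsilon/2$ for every $y\in\Gamma$. Every point of $Y$ is within $\epsilon/4$ of $\Gamma$ in the maximum norm, so $F^*\ge U-\epsilon$.

Let $O_0=\Gamma$. Let $O_k$ be the set of *open* points after $k$ primal problems, that is, those $y\in\Gamma$ with $\phi(y)<U-\epsilon/2$. These sets decrease, and contain no point already visited. Hence, given the past, $y^{k+1}$ is uniform on $O_k$, and $T$ is the first $k$ for which $O_k$ is empty.

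For $y\in\Gamma$, define

$$X_k(y)=\{x\in X:\ (y-y^i)^TB^i(x)\le-\epsilon/4,\ \ i=1,\dots,k\}.$$

If $y\in O_k$, then since $U\le v(y^i)$, all $k$ left hand sides are below $-\epsilon/2$ at some $\bar x\in X$. They are at most $2$ on $X$. Thus $X_k(y)$ contains $(1-\epsilon/10)\bar x+(\epsilon/10)X$, and

$$\operatorname{vol}X_k(y)\ge(\epsilon/10)^m\operatorname{vol}X.\tag{11}$$

Let $\hat x_k(y)$ be its centroid, and let $B_y$ be the map given by the answer at $y$. For $y,y'\in O_k$, say that $y$ *hits* $y'$ if

$$(y'-y)^TB_y(\hat x_k(y'))>-\epsilon/4.$$

Every point hits itself. A set in which no point hits another yields an $\epsilon/4$-separated system, and so has at most $P=P_{m,n}(\epsilon/4)$ members. By Turán's theorem, a graph on $N$ vertices with independence number at most $P$ has at least $(N^2/P-N)/2$ edges. There are therefore at least $|O_k|^2/(2P)$ ordered hitting pairs. Hence the fraction $f_k$ of $O_k$ that is hit by $y^{k+1}$ has conditional expectation at least $1/(2P)$, and

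$$\mathbb E\,T\le2P\ \mathbb E\sum_{k<T}f_k.$$

If $y^{k+1}$ hits $y'$, the new constraint cuts off the centroid of $X_k(y')$. Every closed halfspace containing the centroid of a convex body holds at least $1/e$ of its volume (Grünbaum, 1960). By (11), each $y'$ is thus hit at most

$$1+\frac{m\ln(10/\epsilon)}{\ln(e/(e-1))}\le3m\ln(10/\epsilon)$$

times during the run.

Finally, number the points of $\Gamma$ in the reverse of the order in which they cease to be open. Whenever the $j$th point is open, $|O_k|\ge j$. Therefore

$$\sum_{k<T}f_k\le3m\ln(10/\epsilon)\sum_{j\le|\Gamma|}\frac1j,$$

which gives (10). The bound on $\alpha$ follows from Property 6. □

**Theorem 3:** *(One complicating variable)* *For $n=1$ and every $m$, the worst case expected number of primal problems of the algorithm has the optimal exponent $\alpha(m,1)$. Moreover,*

$$\alpha(1,1)=\tfrac12,\qquad0.509<\alpha(2,1)\le\tfrac23,$$

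$$\frac{c}{\sqrt m\,\ln(2m)}\ \le\ 1-\alpha(m,1)\ \le\ \frac{C\ln(2m)}{m^{1/3}}.$$

**Proof:** By (10) and Property 2,

$$\mathbb E\,T\le Cm^2\ln^2(10/\epsilon)\,\big(Q_{m,1}(\epsilon/48)+1\big).$$

This proves the first statement. The rest follows from Theorems 1 and 2. □

**Remark on branch and bound:** The bounds of Theorem 1 also hold for the number of leaves in spatial branch and bound with McCormick relaxations, whichever variables are branched on. Such a relaxation is a linear program in $(m+1)(n+1)$ variables, so its value is certified by that many of the $g_l$. On the problem built in Property 1, the functions used at the leaves must together prove the bound $-2\epsilon$ on $X\times Y$. This requires at least $|Z|/\kappa$ of them.

## 8 An Example with Two Connected Variables

This section proves Property 5(i). Take $d=1$, $K=500$ and $w_0=0$, and define $a_0,\dots,a_{499}$ by the following table.

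| $j \bmod 4$ | $p_j$ | $u_j$ | $w_{j+1}-w_j$ |
|---|---|---|---|
| 0 | $1/2$ | $-1/2$ | $1/2$ |
| 1 | $1/2$ | $1/2$ | $1$ |
| 2 | $-1/2$ | $1/2$ | $1/2$ |
| 3 | $-1/2$ | $-1/2$ | $1$ |

For even $j$, we have $p_{j+1}=p_j$ and $p_j(u_{j+1}-u_j)=1/2$. For odd $j$, we have $u_{j+1}=u_j$. In both cases $M(a_j,a_{j+1})=1$ and $M(a_{j+1},a_j)=-1$.

If $|i-j|\ge2$, then $\operatorname{sign}(j-i)(w_j-w_i)\ge3/2$, while $|p_i(u_j-u_i)|\le1/2$. Since $w_{499}=374$, condition (8) holds with $H=374.5$. With $R=1/2$ and $r=1/20$, the left side of (9) is

$$\frac1{19}+\frac{375.5}{400}<0.992.$$

Property 4 gives $\theta=\ln400/\ln500$. □

**Remark:** This staircase also yields a single semi-infinite problem, independent of $\epsilon$:

$$F(x,y)=\sup_{s\in[0,1]}(s-y)\,b_s(x),\qquad x\in[-1,1]^2,\quad y\in[0,1].$$

Its value function is identically zero, since $F\ge0$ and $F(\xi(y),y)=0$. Now keep any $k$ of its constraints. Every closed interval of length $h$ in $Y$ contains a point $t$ at distance at least $h/(2k)$ from all the retained $s$. At $(\xi(t),t)$, the relaxation is at most $-\eta(h/2k)^{1+\theta}$. Thus no bound that rests on a bounded number of constraints per interval has convergence order $1.965$ or more, although $v$ is constant.

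## 9 Geometrical Interpretation

For $d=1$, a triple $(p,u,w)$ is a point $(u,w)$ of the plane, together with the line of slope $-p$ through it. The quantity $M(a,a')$ is the height of the second point above the first line. Condition (8) asks that each line pass above all earlier points and below all later ones, with clearance one.

With horizontal lines, four steps use four units of height. In section 8, the point moves from side to side while the line rocks, and four steps use only three units.

Property 4 replaces each point by a copy of the whole figure, sheared to lie along its line. The copy is reduced by a factor of 20 horizontally and 400 vertically. There is then room for 500 copies, where horizontal lines would allow about 400. This gain is repeated at every scale, and so changes the exponent.

## 10 Conclusions

Bounds have been obtained on how far primal–relaxed dual decomposition can be improved for bounded bilinear programs with arbitrarily many constraints. The exponent $n$ of the **GOP** bound can be lowered for each fixed number of connected variables, but no smaller exponent is valid for all $m$. With one complicating variable, the exponent $1/2$ is attainable exactly when $m=1$, and one simple algorithm has the optimal exponent for every $m$.

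The value of $\alpha(2,1)$ and the gap between $m^{-1/2}$ and $m^{-1/3}$ are not settled here. The hard finite instances have a number of constraints that grows as $\epsilon$ decreases. The results therefore do not exclude faster rates whose constants depend on that number.

## Appendix A

**Proof of Property 4:** Define

$$\Phi_i(p,u,w)=(p_i+rp,\ \ u_i+ru,\ \ w_i+r^2w-rp_i^Tu).$$

Direct expansion gives

$$M(\Phi_ia,\Phi_ja')=M(a_i,a_j)+r^2M(a,a')+r(p_i-p_j)^Tu'+rp^T(u_j-u_i).\tag{12}$$

In particular, $M(\Phi_ia,\Phi_ia')=r^2M(a,a')$.

For a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of digits in $\{0,\dots,K-1\}$, define $a(\sigma)$ by

$$p(\sigma)=\sum_{k\ge1}r^{k-1}p_{\sigma_k},\qquad u(\sigma)=\sum_{k\ge1}r^{k-1}u_{\sigma_k},$$

$$w(\sigma)=\sum_{k\ge1}r^{2(k-1)}\big(w_{\sigma_k}-r\,p_{\sigma_k}^Tu(\sigma_{k+1},\sigma_{k+2},\dots)\big).$$

These triples are uniformly bounded, with $|p(\sigma)|,|u(\sigma)|\le R/(1-r)$. They satisfy $a(\sigma)=\Phi_{\sigma_1}a(\sigma_2,\sigma_3,\dots)$.

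For such triples, the last two terms of (12) have total absolute value at most $E=4rR^2/(1-r)$. Hence $H^*=\sup|M(a(\sigma),a(\sigma'))|$ satisfies $H^*\le H+E+r^2H^*$. If $\sigma_1\ne\sigma_1'$, then (8) and (12) give

$$\operatorname{sign}(\sigma_1'-\sigma_1)\,M(a(\sigma),a(\sigma'))\ \ge\ 1-E-r^2H^*\ \ge\ \frac{1-E-(H+1)r^2}{1-r^2}=:\eta_0.$$

By (9), $\eta_0>0$.

Fix one base $K$ expansion of each $s\in[0,1]$, and write $a(s)$ for its triple. Let $s\ne t$, and let their expansions first differ in position $k$. Those two digits are ordered as $s$ and $t$ are, and $|t-s|\le K^{-(k-1)}$. Removing the $k-1$ common digits,

$$\operatorname{sign}(t-s)\,M(a(s),a(t))\ge\eta_0r^{2(k-1)}=\eta_0K^{-\theta(k-1)}\ge\eta_0|t-s|^\theta.$$

Now $M(a(s),a(t))$ is an affine function of the bounded vector $(u(t),w(t))\in\mathbb R^{d+1}$. Its coefficients are bounded and depend only on $s$. Scaling the vectors and the functions by fixed positive constants gives (6). □

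**Proof of Property 5(ii):** Let $\nu\ge1$ and $K=2^\nu$. Write each $i\in\{0,\dots,K-1\}$ in binary as $i_1\dots i_\nu$. Take orthonormal vectors $e_\omega$ indexed by the nonempty binary words of length at most $\nu$, and set

$$\bar u_j=\sum_{k=1}^\nu e_{j_1\dots j_k},\qquad\bar p_i=\sum_{k=1}^\nu(-1)^{i_k}e_{i_1\dots i_{k-1}(1-i_k)}.$$

These vectors have norm $\sqrt\nu$. Only the first position at which $i$ and $j$ differ contributes to $\bar p_i^T\bar u_j$. Thus $\bar p_i^T\bar u_j=\operatorname{sign}(j-i)$, which is zero for $i=j$.

The lemma of Johnson and Lindenstrauss (1984) is used in the following form. For $N\ge2$ vectors and $0<\zeta<1$, there is a linear map $\Pi$ into dimension $O(\zeta^{-2}\ln N)$ that changes each inner product $z^Tz'$ among them, including those with $z=z'$, by at most $\zeta|z||z'|$. With $\zeta=1/(4\nu)$, the dimension is $d=O(\nu^3)$ and each error is at most $1/4$.

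Let $a_i=(\sqrt2\,\Pi\bar p_i,\ \sqrt2\,\Pi\bar u_i,\ 0)$. Then $M(a_i,a_j)$ is within $1$ of $2\operatorname{sign}(j-i)$, so (8) holds with $H=3$, and we may take $R^2=3\nu$. For $r=1/(16\nu)$, the left side of (9) is at most $4/5+1/64$.

Property 4 gives a staircase in dimension at most $C\nu^3$, with $\theta=2\ln(16\nu)/(\nu\ln2)$. For $m\ge C$, take $\nu=\lfloor(m/C)^{1/3}\rfloor$. The remaining values of $m$ are covered by the Illustration, after enlarging the constant in the statement. □

**Proof of Property 6:** Take a $\delta$-separated system with $n=1$, listed in order of increasing $y$. Discarding at most one triple, assume that it has $2N\ge2$ members.

Let $d=m+1$. Let $\beta_i\in\mathbb R^d$ be the coefficient vector of the affine function $-B_{2i-1}/2$, and let $\xi_i=(x_{2i},1)$ and $h_i=y_{2i}-y_{2i-1}$. Then $\|\beta_i\|_1\le1$, $|\xi_i|\le\sqrt d$ and $\sum_i h_i\le1$. Since $h_i\ge\delta/2$, also $\delta N\le2$. By (5),

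$$\beta_i^T\xi_j<0\ \ (j<i),\qquad\beta_i^T\xi_j>0\ \ (j>i),\qquad\beta_i^T\xi_i\ge\frac{\delta}{2h_i}.\tag{13}$$

(a) At least $N/2$ indices have $h_i\le2/N$. For two such indices $j<i$,

$$\|x_{2i}-x_{2j}\|_\infty\ge\beta_i^T(\xi_i-\xi_j)\ge\delta N/4.$$

Hence $N/2\le(1+8/(\delta N))^m\le(10/(\delta N))^m$, and so $N\le C_m\delta^{-1/(1+1/m)}$.

(b) Let $\Lambda$ and $\rho$ be as in Lemma 3 of Appendix B, and let $N'$ be the largest power of $\Lambda$ not exceeding $N$. The geometric mean of $h_1,\dots,h_{N'}$ is at most $1/N'$. Applying Lemma 3 to the first $N'$ pairs and using (13),

$$\frac{\delta N'}{2\sqrt d}\le(N')^{-\rho}.$$

Hence $N\le\Lambda N'\le C_m\delta^{-1/(1+\rho)}$. Together, (a) and (b) prove the first bound.

(c) For general $n$, divide each of the last $n-1$ coordinates of $Y$ into $\lceil4/\delta\rceil$ equal intervals. For two triples in the same cell, these coordinates contribute at most $\delta/2$ in absolute value to (5). Keeping only the first components of $y_i$ and $B_i$ therefore gives a $\delta/2$-separated system in each cell. □

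## Appendix B

Let $d\ge2$. A sequence of pairs $(\beta_i,\xi_i)$ of nonzero vectors in $\mathbb R^d$ is called *ordered* if $\operatorname{sign}(j-i)\,\beta_i^T\xi_j\ge0$ for all $i\ne j$. The lemmas show that, in a long ordered sequence, $\beta_i$ and $\xi_i$ are nearly orthogonal in geometric mean. The combination of normalization and changes of basis follows an idea of Forster (2002). Hilbert's inequality is the classical test for the triangular sign pattern.

Write $\|\cdot\|_*$ for the trace norm. Three standard inequalities are needed. In the last two, all matrices are $d\times d$ and positive semidefinite with trace one.

- *Hilbert's inequality* (Hardy *et al*, 1952, applied to each coordinate). For vectors $f_k,f_l'$ in a Euclidean space,
$$\Big|\sum_{k\ne l}\frac{\langle f_k,f_l'\rangle}{l-k}\Big|\le\pi\Big(\sum_k|f_k|^2\Big)^{1/2}\Big(\sum_l|f_l'|^2\Big)^{1/2}.$$

- *The inequality of Powers and Størmer* (1970). $\operatorname{tr}(A^{1/2}G^{1/2})\ge1-\frac12\|A-G\|_*$.

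- *The quantum Pinsker inequality* (Hiai *et al*, 1981). Let $S(G)=-\operatorname{tr}(G\ln G)\in[0,\ln d]$. If $G$ is the mean of matrices $G_k$, then
$$\operatorname{mean}_k\|G_k-G\|_*^2\le2\big(S(G)-\operatorname{mean}_kS(G_k)\big).$$

For a block $I$ of indices, let $A_I$ and $G_I$ be the means over $i\in I$ of $\beta_i\beta_i^T/|\beta_i|^2$ and $\xi_i\xi_i^T/|\xi_i|^2$, respectively. Put

$$q=\lceil e^{2\pi\sqrt d}\rceil,\qquad\ell=\lceil128\ln d\rceil,\qquad\Lambda=q^\ell.$$

**Lemma 1:** *Let an ordered sequence be divided into $q$ consecutive blocks of equal length, with matrices $A_k$ and $G_k$. Let $G$ be the mean of the $G_k$, and set*

$$D=\operatorname{mean}_k\|A_k-G_k\|_*,\qquad E=\operatorname{mean}_k\|G_k-G\|_*.$$

*Then $D+2E\ge1/2$.*

**Proof:** We may assume that all the vectors have unit length. For $i$ in block $k$, put $\tilde\beta_i=A_k^{-1/2}\beta_i$ and $\tilde\xi_i=G_k^{-1/2}\xi_i$, with inverses taken on the ranges.

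Fix $k\ne l$. Let $i$ and $j$ be independent and uniform in blocks $k$ and $l$, and write $V=\beta_i^T\xi_j$ and $W=\tilde\beta_i^T\tilde\xi_j$. Since $\mathbb E\,\beta_i\tilde\beta_i^T=A_k^{1/2}$ and $\mathbb E\,\xi_j\tilde\xi_j^T=G_l^{1/2}$,

$$\operatorname{tr}(A_k^{1/2}G_l^{1/2})=\mathbb E\,VW\le\tfrac12\,\mathbb E\,|V|\big(\sqrt d+W^2/\sqrt d\big).$$

The sequence is ordered, so $|V|=\operatorname{sign}(l-k)V$. Therefore

$$\frac{\operatorname{tr}(A_k^{1/2}G_l^{1/2})}{|k-l|}\le\frac{\sqrt d\,\langle\mathbb E\beta_i,\mathbb E\xi_j\rangle+d^{-1/2}\langle\mathbb E\,\beta_i\otimes\tilde\beta_i\otimes\tilde\beta_i,\ \mathbb E\,\xi_j\otimes\tilde\xi_j\otimes\tilde\xi_j\rangle}{2(l-k)}.$$

The vectors $\mathbb E\beta_i$ and $\mathbb E\xi_j$ have norm at most one. If $i'$ is an independent copy of $i$, then

$$|\mathbb E\,\beta_i\otimes\tilde\beta_i\otimes\tilde\beta_i|^2=\mathbb E\,(\beta_i^T\beta_{i'})(\tilde\beta_i^T\tilde\beta_{i'})^2\le\mathbb E\,(\tilde\beta_i^T\tilde\beta_{i'})^2=\operatorname{rank}A_k\le d.$$

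The same bound holds for $\xi$. Two applications of Hilbert's inequality give

$$\sum_{k\ne l}\frac{\operatorname{tr}(A_k^{1/2}G_l^{1/2})}{|k-l|}\le\pi q\sqrt d.\tag{14}$$

By the Powers–Størmer inequality, each numerator in (14) is at least

$$1-\tfrac12\big(\|A_k-G_k\|_*+\|G_k-G\|_*+\|G_l-G\|_*\big).$$

Let $\chi=\sum_{k=1}^{q-1}1/k\ge\ln q\ge2\pi\sqrt d$. For each $k$, the sum $\sum_{l\ne k}1/|k-l|$ lies between $\chi$ and $2\chi$. The left side of (14) is thus at least $q\chi(1-D-2E)$, so $1-D-2E\le1/2$. □

**Lemma 2:** *Let an ordered sequence be divided into $\Lambda$ consecutive blocks $I$ of equal length. There are symmetric positive definite matrices $T_I$ such that replacing $(\beta_i,\xi_i)$ by $(T_I^{-1}\beta_i,T_I\xi_i)$ for $i\in I$ lowers the overall mean of $\ln(|\beta_i||\xi_i|)$ by at least $1/150$.*

**Proof:** Form the blocks by $\ell$ successive divisions into $q$ parts. At level $t$, let $D_t$ be the mean of $\|A_I-G_I\|_*$. Let $E_t$ be the mean of $\|G_I-G_{I^+}\|_*$, where $I^+$ is the parent of $I$. Lemma 1, averaged over the parents, gives $D_t+2E_t\ge1/2$.

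By the Cauchy–Schwarz and Pinsker inequalities, $E_t^2$ is at most twice the fall in the mean of $S(G_I)$ from level $t-1$ to level $t$. Hence $\sum_tE_t^2\le2\ln d$. Some level therefore has $E_t\le1/8$, and so $D_t\ge1/4$. By convexity of the norm, $D_t$ is nondecreasing in $t$. Thus $D_\ell\ge1/4$.

For a block $I$ at level $\ell$, let $J$ be the matrix sign of $G_I-A_I$, taken as $+1$ on its kernel. Then $J^2=\mathrm{Id}$ and $\operatorname{tr}J(G_I-A_I)=\|G_I-A_I\|_*$. Define $T_I$ by

$$T_I^2=\mathrm{Id}-J/8,\qquad\text{so that}\qquad T_I^{-2}=\tfrac{64}{63}(\mathrm{Id}+J/8).$$

By concavity of the logarithm, the mean change of $\ln(|\beta_i||\xi_i|)$ over $I$ is at most

$$\tfrac12\ln\operatorname{tr}(T_I^2G_I)+\tfrac12\ln\operatorname{tr}(T_I^{-2}A_I)\le-\tfrac1{16}\|G_I-A_I\|_*+\tfrac1{126}.$$

Averaging over the blocks gives at most $-1/64+1/126<-1/150$. □

**Lemma 3:** *Let $\rho=1/(150\ln\Lambda)$, so that $\rho\ge c/(\sqrt d\ln d)$. Every ordered sequence whose length $N$ is a power of $\Lambda$ satisfies*

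$$\Big(\prod_{i=1}^N\frac{|\beta_i^T\xi_i|}{|\beta_i||\xi_i|}\Big)^{1/N}\le N^{-\rho}.$$

**Proof:** Let $N=\Lambda^k$. The transformation in Lemma 2 preserves $\beta_i^T\xi_j$ whenever $i$ and $j$ lie in the same block. Each block is therefore still ordered, and Lemma 2 can be applied within it.

After $k$ rounds, the mean of $\ln(|\beta_i||\xi_i|)$ has fallen by at least $k/150=\rho\ln N$. Each $|\beta_i^T\xi_i|$ is unchanged, and is at most the product of the final norms. □
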